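\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newenvironment{remark}[1][Remark]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\spn}{span}

\title{\LARGE \bf Limits of Rank Testing for Blind Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical uniqueness proofs for sparse coding group the data by testing the rank of submatrices. In Blind Compressed Sensing (BCS), where each column has its own sampling matrix, Aghagolzadeh and Radha restored this test by giving all sampling matrices a common fixed part. We ask whether a fixed part is the only way to do so. To every distribution of $p\times d$ sampling matrices we attach two numbers $\lmax\geq\lmin$. Rank $k$ becomes testable at $k/\lmax$ columns, the matrix becomes recoverable at $k/\lmin$ columns, and both thresholds are sharp when $k/\log d\to\infty$. Our main result is that the first threshold is within a factor $O(\log k)$ of the parameter count inside the best fixed subspace. In this sense, every scheme with a short rank test has a fixed part. The factor cannot be reduced below order $\sqrt{\log k}$. When $p$ is exponential in $k$ the picture changes, and we construct schemes far from having a fixed part that test rank $k$ with $(1+\epsilon)k$ columns. Finally, we prove a BCS guarantee for arbitrary sampling distributions. For randomly missing entries and moderately large sparsity, it identifies a generic overcomplete dictionary from the optimal $(1+o(1))md/(p-k)$ samples, where $m$ is the number of atoms.
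\end{abstract}

\section{Introduction}

The \textit{Blind Compressed Sensing} (BCS) problem \cite{GE} asks for a data matrix $Y=AX\in\R^{d\times n}$ given $p<d$ linear measurements $\Phi_jy_j$ of each column. Neither the dictionary $A\in\R^{d\times m}$ nor the $k$-sparse columns of $X$ are known. Columns that share a support form a submatrix of rank at most $k$. If $Y$ is fully observed, these groups are found by computing the rank of every $k+1$ columns, and this is how the classical uniqueness proof for sparse coding begins \cite{AEB}.

Aghagolzadeh and Radha \cite{AR}, commenting on \cite{Silva}, observed that this step is lost when the sampling matrices differ from column to column. They offered two remedies. One is to collect many more columns. The other is their \textit{hybrid} scheme, in which all sampling matrices share $k+1$ fixed rows, so that $k+1$ columns again suffice for a rank test.

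In this paper, we ask whether there is a third remedy. Sampling matrices can be related in many ways without sharing any rows. Can such relations make the rank testable from few columns? And for a given scheme, how many columns are needed?

\begin{definition}[Summary of Contributions]
We first locate the number of columns needed to test rank $k$, and the number needed to recover the matrix, for every distribution of sampling matrices (Theorem \ref{thm:threshold}). We then compare the first number with what the two remedies of \cite{AR} achieve in combination, namely a parameter count inside one fixed subspace. When $k/\log d\to\infty$, no scheme gains more than a factor $O(\log k)$ over this count (Theorem \ref{thm:fixed}). Two constructions mark the limits of this statement. One gains a factor of order $\sqrt{\log k}$, and the other gives a true third remedy at the cost of exponentially many measurements (Theorem \ref{thm:examples}). Lastly, we apply the method to BCS under arbitrary schemes (Theorem \ref{thm:bcs}), including the case of missing entries left open in \cite{AR}.
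\end{definition}

\subsection{Prior Art on Rank Testing and BCS}

For matrices with missing entries, the constraints satisfied by the observed entries are governed by a Jacobian matrix \cite{SC,KTT}. The closest result to ours is that of Pimentel-Alarc\'on, Boston and Nowak \cite{PBN}. When exactly $k+1$ entries per column are observed, they show that finite completability is decided by counting parameters on subsets of rows. For general patterns, a one-sided test in terms of subspaces appears in \cite{BCDZ}, where its exactness is conditional on a conjecture about matroids. Sufficient sampling rates with a logarithmic loss are given in \cite{KT}, and sharp thresholds are known for the related rigidity problem on random graphs in fixed dimension \cite{LNPR,Peled}. These works sample coordinates. Rank testing with queries chosen by the tester is studied in \cite{BLWZ}, and a hybrid scheme for low-rank recovery was used in \cite{Biswas}. We know of no earlier result showing that a fixed part is necessary.

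On the BCS side, \cite{AR} requires at least $\binom mk$ samples and Gaussian or hybrid measurements. The theorems of \cite{TCD} concern generic sampling matrices and do not bound the number of samples. The uniqueness and rigidity results of \cite{GH,STW} assume uncompressed data. For missing entries, \cite{NSH} gives an efficient algorithm for much sparser signals, with more samples than the parameter count.

Several of our tools are borrowed. The spectrum of a scheme comes from a Harder--Narasimhan filtration \cite{HN}. Lemma \ref{lem:replace} is a Lindeberg replacement, similar in spirit to comparisons with erasure channels \cite{PW} and to the closure argument of \cite{LNPR}. Theorem \ref{thm:fixed} is an approximate analogue, for densities, of Lov\'asz's formula for generic hyperplane sections of a family of subspaces \cite{Lov}. The monomials in Theorem \ref{thm:examples}(b) are those of interference alignment \cite{CJ}. Showing that a competing solution must itself be generic is a method from global rigidity \cite{GTT}.

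Section \ref{sec:problem} defines the problem, Section \ref{sec:main} states the results and Section \ref{sec:proofs} proves them. Section \ref{sec:bcs} treats BCS, and Section \ref{sec:conclusion} lists what remains open.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$ and $t_+=\max(t,0)$. The columns of $A$ are $a_i$, those indexed by $S$ form $A_S$, and $A^\perp$ is the orthogonal complement of the column space. For subspaces $W$ and $N$, let
$$\dim(W|N)=\dim W-\dim(W\cap N),\qquad W\otimes x=\{wx^T: w\in W\}.$$
If $\T$ is a space of linear maps, $\T|_N$ is the space of their restrictions to $N$.

Let $\F$ be the field generated by the entries of the sampling matrices. A list of real numbers is \textit{generic} if it is algebraically independent over $\F$. Data that have a density and are independent of the sampling matrices are generic with probability one. We use three standard facts (see \cite[Ch.~VIII]{Lang}):
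\begin{itemize}
\item A matrix of rational functions over $\F$ has maximal rank at generic points.
\item The value of a polynomial map over $\F$ at a generic point has transcendence degree equal to the rank of the Jacobian.
\item There is a derivation $\partial\colon\R\to\R$ that vanishes on $\F$ and takes any prescribed values on a generic list. We apply derivations entrywise.
\end{itemize}

\section{Rank Testing Problem Definition}
\label{sec:problem}

Throughout the paper, $1\leq k<p<d$.

\begin{definition}[Measurement scheme]
A \textit{scheme} is any probability distribution on real $p\times d$ matrices of rank $p$. Let $\Phi,\Phi_1,\Phi_2,\dots$ be independent draws, with row spaces $R,R_1,R_2,\dots$, and let $\M(Y)=(\Phi_jy_j)_j$. The \textit{Gaussian} scheme has i.i.d.\ Gaussian entries. A \textit{row-sampling} scheme picks $p$ distinct rows of a fixed invertible matrix uniformly at random, and the identity matrix gives missing entries. The \textit{hybrid} scheme stacks a fixed matrix $F$ with $p_f>k$ rows on $p_v=p-p_f$ Gaussian rows.
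\end{definition}

\begin{definition}[Data model]
A group of $\ell$ columns with a common support has the form $Y=UX$, with $U\in\R^{d\times k}$ and $X\in\R^{k\times\ell}$. We assume that $(U,X)$ has a density and is independent of the sampling matrices.
\end{definition}

\begin{definition}[Testing and recovery]
Given $\Phi_1,\dots,\Phi_\ell$, rank $k$ is \textit{testable} if the measurements of all matrices of rank at most $k$ form a null set in $\R^{p\ell}$. The matrix $Y$ is \textit{recoverable} if no other matrix of rank at most $k$ has the same measurements.
\end{definition}

\begin{remark}
Testability is what the grouping step needs. Let $\mathcal V_r$ be the Zariski closure of the measurements of matrices of rank at most $r$. If $\mathcal V_{k+1}=\mathcal V_k$, then $\mathcal V_k+\mathcal V_1\subseteq\mathcal V_k$, so $\mathcal V_k=\R^{p\ell}$. Hence, when rank $k$ is testable, the measurements of a generic matrix of any larger rank fit no matrix of rank $k$. When it is not testable, the proof of Lemma \ref{lem:jacobian} shows that every matrix near $Y$ has the measurements of a matrix of rank at most $k$. We do not consider statistical tests that rely on a known distribution of $Y$.
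\end{remark}

\section{Main Results}
\label{sec:main}

We begin by attaching $d-k$ numbers to a scheme. Fix $U$ such that $\Phi U$ has rank $k$ with probability one, which holds for almost every $U$. Let
$$g(N)=\E\dim(R\cap N).$$
Build a chain $0=N_0\subset N_1\subset\dots\subset N_r=U^\perp$ by letting $N_i$ attain
$$\theta_i=\max_{N_{i-1}\subsetneq N\subseteq U^\perp}\frac{g(N)-g(N_{i-1})}{\dim N-\dim N_{i-1}}.$$
This maximum, like the others below, exists by upper semicontinuity on Grassmannians. The greedy choice gives $1\geq\theta_1\geq\dots\geq\theta_r\geq0$. The \textit{spectrum} $\lambda_1\geq\dots\geq\lambda_{d-k}$ lists each $\theta_i$ with multiplicity $\dim N_i-\dim N_{i-1}$. Its sum is $p-k$, and we call its extremes $\lmax$ and $\lmin$. The following lemma is proved in the Appendix.

\begin{lemma}
\label{lem:spectrum}
The spectrum does not depend on the chain, and it is the same for almost every $U$. For Gaussian and row-sampling schemes, every $\lambda_i$ equals $(p-k)/(d-k)$. For the hybrid scheme, $\lmax=1$ and $\lmin=p_v/(d-p_f)$.
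\end{lemma}

\begin{theorem}
\label{thm:threshold}
For every scheme, every $\ell$ and every $t>0$:
\begin{enumerate}
\item[(a)] If $\sqrt{\ell\lmax}\geq\sqrt k+t$, rank $k$ is testable with probability at least $1-e^{-t^2}$.
\item[(b)] If $\sqrt{\ell\lmax}\leq\sqrt k-t$, rank $k$ is testable with probability at most $\ell(p-k)e^{-t^2}$.
\item[(c)] If $\sqrt{\ell\lmin}\geq\sqrt k+t$, $Y$ is recoverable with probability at least $1-(k+1)(d-k)e^{-t^2}$.
\item[(d)] If $\sqrt{\ell\lmin}\leq\sqrt k-t$, $Y$ is recoverable with probability at most $e^{-t^2}$.
\end{enumerate}
\end{theorem}

Since $\lmax\geq(p-k)/(d-k)$, the prefactor in (b) is at most $k(d-k)$. Thus, when $k/\log d\to\infty$, the thresholds $k/\lmax$ and $k/\lmin$ are sharp to a factor $1+o(1)$, uniformly over all schemes. For Gaussian measurements and for missing entries they coincide, so the rank cannot be tested appreciably before the whole matrix can be recovered. This quantifies the objection raised in \cite{AR}. The hybrid scheme, in contrast, attains the largest possible value of $\lmax$.

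\subsection{The role of the fixed part}

Fix a subspace $H\subseteq\R^d$ and keep only the measurements that lie in $R_j\cap H$. They see a matrix with $\dim H$ rows, whose column space has $k(\dim H-k)$ parameters. Column $j$ supplies $(\dim(R_j\cap H)-k)_+$ equations beyond its own unknowns. For the best $H$, the expected number of equations reaches the number of parameters at $k/h$ columns, where
$$h=\max_{\dim H>k}\frac{\E\,(\dim(R\cap H)-k)_+}{\dim H-k}.$$
Taking $H=\R^d$ corresponds to the first remedy of \cite{AR}, and taking the row space of $F$ corresponds to the second. Our main result says that this count accounts for nearly all of $\lmax$.

\begin{theorem}
\label{thm:fixed}
Every scheme satisfies
\begin{equation}
\label{eq:main}
h\leq\lmax\leq 2\log_2(4k)\,h.
\end{equation}
Moreover, there is a subspace $H\neq0$ such that
\begin{equation}
\label{eq:fraction}
\E\left[\frac{\dim(R\cap H)}{\dim H}\,\mathbf 1\{\dim(R\cap H)>k\}\right]\geq\lmax.
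\end{equation}
\end{theorem}

The difficulty is that the subspaces defining $\lmax$ move with the unknown $U$, whereas $H$ must be chosen once for all data.

\begin{corollary}
\label{cor:fixed}
Assume that rank $k$ is testable from $\ell$ columns with probability at least $1/2$, and that $\log(2\ell p)\leq\epsilon^2k$ with $0<\epsilon<1$. Put $\ell'=\ell/(1-\epsilon)^2$. Then $k/h\leq2\log_2(4k)\,\ell'$. Moreover, the left side of (\ref{eq:fraction}) is at least $k/\ell'$ for some $H$ with $k<\dim H\leq p\ell'/k$.
\end{corollary}

\begin{remark}
The ambient dimension does not appear in the corollary. Suppose that $\log p=o(k)$ and that a scheme tests rank $k$ with $(1+o(1))k$ columns, as the hybrid scheme does. Then there is one subspace $H$ such that, with probability $1-o(1)$, the dimension of $R\cap H$ exceeds $k$ and is $(1-o(1))\dim H$. Such a scheme is therefore asymptotically hybrid.
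\end{remark}

Neither the growing factor in (\ref{eq:main}) nor the condition $\log p=o(k)$ can be removed.

\begin{theorem}
\label{thm:examples}
\leavevmode
\begin{enumerate}
\item[(a)] For every $k\geq2$ there is a scheme with $p=2k$ and $d\leq6k^2$ such that $\lmax\geq c\sqrt{\log k}\;h$, where $c>0$ is an absolute constant.
\item[(b)] For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For all large $k$, some scheme with $d\leq e^{Ck}$ satisfies $\E\dim(R\cap H)\leq\epsilon\dim H$ for every subspace $H$, and yet rank $k$ is testable from $\lceil(1+\epsilon)k\rceil$ columns with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\section{Proofs}
\label{sec:proofs}

We say that a random subspace $W$ \textit{dominates} $\tilde W$ if $\E\dim(W|N)\geq\E\dim(\tilde W|N)$ for every fixed subspace $N$.

\begin{lemma}
\label{lem:replace}
Let $x_1,\dots,x_\ell$ be fixed vectors. Let $(W_j)$ and $(\tilde W_j)$ be two sequences of independent random subspaces, where $W_j$ dominates $\tilde W_j$. Then
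$$\E\dim\sum_jW_j\otimes x_j\geq\E\dim\sum_j\tilde W_j\otimes x_j.$$
\end{lemma}

\begin{proof}
Take the two sequences independent of each other and replace one term at a time. Condition on the sum $Q$ of the other terms, and let $N=\{w:wx_j^T\in Q\}$. If $x_j\neq0$, then $\dim(Q+W_j\otimes x_j)=\dim Q+\dim(W_j|N)$, so the replacement does not increase the expectation.
\end{proof}

From now on, let $W_j=R_j\cap U^\perp$, which has dimension $p-k$, and define
$$\rho_\kappa=\max_{x_1,\dots,x_\ell\in\R^\kappa}\ \dim\sum_{j=1}^\ell W_j\otimes x_j.$$

\begin{lemma}
\label{lem:rho}
Let $B_i$ be binomial with parameters $\ell$ and $\lambda_i$. For every $\kappa$ and every $N\subseteq U^\perp$,
\begin{align}
\E\rho_\kappa&\geq\sum_{i=1}^{d-k}\E\min(\kappa,B_i),\label{eq:lower}\\
\rho_\kappa&\leq\kappa\dim N+\sum_j\dim(W_j|N).\label{eq:upper}
\end{align}
Moreover, $\E\dim(W_j|N)\geq\lmin\dim(U^\perp|N)$ for every $N\subseteq\R^d$.
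\end{lemma}

\begin{proof}
For (\ref{eq:upper}), work modulo $N\otimes\R^\kappa$. For (\ref{eq:lower}), let $\tilde W$ equal $N_i$ with probability $\theta_i-\theta_{i+1}$, where $\theta_0=1$ and $\theta_{r+1}=0$. The function $g$ is supermodular, that is, $g(N+N')+g(N\cap N')\geq g(N)+g(N')$. Hence, for every subspace $N$,
\begin{align*}
g(N\cap N_i)-g(N\cap N_{i-1})&\leq g\big((N\cap N_i)+N_{i-1}\big)-g(N_{i-1})\\
&\leq\theta_i\big(\dim(N\cap N_i)-\dim(N\cap N_{i-1})\big).
\end{align*}
Summing over $i$ gives $\E\dim(W_j\cap N)\leq\E\dim(\tilde W\cap N)$. Since $\E\dim\tilde W=p-k$, the subspace $W_j$ dominates $\tilde W$. The last claim follows because $\tilde W=U^\perp$ with probability $\lmin$.

Now apply Lemma \ref{lem:replace} with vectors $x_j\in\R^\kappa$ in general position. Choose a basis of $U^\perp$ adapted to the chain. Its $i$th vector lies in a number of the $\tilde W_j$ that is distributed as $B_i$, and it contributes the minimum of this number and $\kappa$ to $\dim\sum_j\tilde W_j\otimes x_j$.
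\end{proof}

The next lemma, proved in the Appendix, relates $\rho_\kappa$ to our two problems. Its first two parts are the usual Jacobian criterion \cite{SC,KTT}.

\begin{lemma}
\label{lem:jacobian}
Let $(U,X)$ be generic. Rank $k$ is testable if and only if $\rho_k<\ell(p-k)$. If $\rho_k<k(d-k)$, then $Y$ is not recoverable. If $\rho_{k+1}=(k+1)(d-k)$, then $Y$ is recoverable.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Let $Z$ be a sum of independent $[0,1]$-valued variables with mean $\nu$. For $z>0$ we have $\E z^{Z-k}\leq\exp(\nu(z-1)+k(1/z-1))$. Taking $z=\sqrt{k/\nu}$ shows that $\exp(-(\sqrt k-\sqrt\nu)^2)$ bounds $\Prob[Z\geq k]$ when $\nu\leq k$, and bounds $\Prob[Z\leq k]$ when $\nu\geq k$. We combine this with Lemma \ref{lem:jacobian}.

(a) Let $Z=\sum_j\dim(W_j\cap N_1)/\dim N_1$, which has mean $\ell\lmax$. By (\ref{eq:upper}), $\rho_k\leq\ell(p-k)+(k-Z)\dim N_1$. So rank $k$ is testable whenever $Z>k$.

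(b) Since $\sum_i\E B_i=\ell(p-k)$, Markov's inequality and (\ref{eq:lower}) give
$$\Prob[\rho_k<\ell(p-k)]\leq\sum_i\E(B_i-k)_+\leq\sum_i\ell\lambda_i\,\Prob[\mathrm{Bin}(\ell-1,\lambda_i)\geq k]\leq\ell(p-k)e^{-t^2}.$$

(c) In the same way,
$$\Prob[\rho_{k+1}<(k+1)(d-k)]\leq\sum_i\E(k+1-B_i)_+\leq(k+1)(d-k)e^{-t^2}.$$

(d) Let $Z=\sum_j\dim(W_j|N_{r-1})/\dim(U^\perp|N_{r-1})$, which has mean $\ell\lmin$. If $Z<k$, then (\ref{eq:upper}) gives $\rho_k<k(d-k)$.
\end{proof}

To prove Theorem \ref{thm:fixed}, we enlarge a subspace of $U^\perp$ by differentiating it with respect to each column of $U$ in turn.

\begin{lemma}
\label{lem:lift}
Assume that the scheme is supported on finitely many matrices and that $U$ is generic over all their entries. Let $0\neq N\subseteq U^\perp$. There are a subspace $H$ and spaces $\T_1,\dots,\T_k$ of linear maps $N\to N$, each containing the identity, such that
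$$\dim H=\dim N+\sum_{a=1}^k\dim\T_a,\qquad
\dim(R\cap H)\geq\dim(R\cap N)+\sum_{a=1}^k\dim\T_a|_{R\cap N}$$
for every $R$ in the support.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_D$ be an orthonormal basis of $N$, and let $\partial_{ab}$ be a derivation with $\partial_{ab}U=-v_be_a^T$. It maps each $R$ into itself, because $R$ has a basis with entries in $\F$. By the Leibniz rule, $w\mapsto\partial_{ab}w$ is linear as a map $N\to\R^d/N$. Differentiating $U^Tw=0$ gives
\begin{equation}
\label{eq:derivative}
U^T\partial_{ab}w=(v_b^Tw)\,e_a\qquad(w\in N).
\end{equation}
Put $H_0=N$, $H_a=H_{a-1}+\spn\{\partial_{ab}w:b\in[D],\,w\in N\}$ and $H=H_k$.

For a linear form $\psi$ on $H_a$ that vanishes on $H_{a-1}$, define $T_\psi w=\sum_b\psi(\partial_{ab}w)v_b$. Let $\T_a$ be the space of these maps. As $\psi\mapsto T_\psi$ is injective, $\dim\T_a=\dim H_a-\dim H_{a-1}$. By (\ref{eq:derivative}), the form $\psi=u_a^T$ vanishes on $H_{a-1}$ and yields the identity.

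Finally, $T_\psi$ vanishes on $R\cap N$ exactly when $\psi$ annihilates all $\partial_{ab}w$ with $w\in R\cap N$. These vectors lie in $R\cap H_a$. Therefore $\dim\T_a|_{R\cap N}\leq\dim(R\cap H_a)-\dim(R\cap H_{a-1})$, and we sum over $a$.
\end{proof}

We also need a fact from linear algebra, whose proof is in the Appendix.

\begin{lemma}
\label{lem:kernel}
Let $M$ be a random subspace of $N$, and let $\T$ be a space of linear maps $N\to N$ with $\E\dim\T|_M<\gamma\dim\T$. Then some nonzero subspace $\T'\subseteq\T$ has a common kernel $K$ with $\E\dim(M|K)<\gamma\dim(N|K)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $H$ attain $h$. For almost every $U$, the subspace $N=H\cap U^\perp$ has dimension $\dim H-k$, and $\dim(R\cap N)\geq(\dim(R\cap H)-k)_+$. Hence $h\leq\lmax$.

\textit{Reduction to finite support.} The events $\{\dim(R\cap H)\geq s\}$, indexed by $H$ and $s$, form a semialgebraic family and so have finite VC dimension \cite{GJ}. By \cite{VC}, there is a sequence of finitely supported schemes under which their probabilities converge uniformly to the true ones. Choose $U$ generic over the entries of all these schemes and outside the null set of Lemma \ref{lem:spectrum}. Then $\max_{0\neq N\subseteq U^\perp}g(N)/\dim N$, the number $h$, and the maximum over $H$ of the left side of (\ref{eq:fraction}) all converge. We may thus work under the assumptions of Lemma \ref{lem:lift}.

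\textit{Proof of (\ref{eq:fraction}).} Apply Lemma \ref{lem:lift} to $N=N_1$. Every $K\subseteq N$ satisfies
$$\E\dim(R\cap N|K)=g(N)-g(K)\geq\lmax\dim(N|K).$$
By Lemma \ref{lem:kernel}, $\E\dim\T_a|_{R\cap N}\geq\lmax\dim\T_a$ for each $a$. So the lower bound for $\dim(R\cap H)$ in Lemma \ref{lem:lift} has expectation at least $\lmax\dim H$. This lower bound is either zero or at least $k+1$, because each $\T_a$ contains the identity. This proves (\ref{eq:fraction}).

\textit{Proof of the upper bound in (\ref{eq:main}).} Put $\gamma=\lmax/\log_2(4k)$, and choose $0\neq N\subseteq U^\perp$ to maximize
$$\frac{g(N)}{\dim N}-\gamma\log_2\min(\dim N,2k).$$
Let $D=\dim N$ and $s=g(N)/D$. Comparison with $N_1$ gives $s\geq\lmax-\gamma\log_2(2k)=\gamma$. Call $K\subseteq N$ \textit{small} if $\dim K\leq\min(D/2,k)$. By the choice of $N$,
\begin{equation}
\label{eq:gap}
g(K)\leq s\dim K\ \text{ for all }K\subseteq N,\qquad g(K)\leq(s-\gamma)\dim K\ \text{ for small }K.
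\end{equation}

Apply Lemma \ref{lem:lift} to $N$, and write $f_a=\dim\T_a|_{R\cap N}$. Fix $a$. A \textit{joint eigenspace} of $\T_a$ is a nonzero space $\{w:Tw=\chi(T)w\text{ for all }T\in\T_a\}$, where $\chi$ is a linear form. These spaces are linearly independent, so at most $1+D/k$ of them are not small. Let $\T$ consist of the maps in $\T_a$ that vanish on all those that are not small. Each imposes one linear condition, so
$$\dim\T\geq\dim\T_a-1-D/k.$$
Let $M=R\cap N$ if $f_a\geq2$, and let $M=0$ otherwise. When $f_a=1$, every map in $\T_a$ is scalar on $R\cap N$, so $R\cap N$ lies in one joint eigenspace.

We claim that $\E\dim\T|_M\geq\gamma\dim\T$. Suppose not, and take $\T'$ and $K$ from Lemma \ref{lem:kernel}. The joint eigenspaces of $\T_a$ on which $\T'$ vanishes lie in $K$. Let $E_1,E_2,\dots$ be the others. They are small. They are also independent modulo $K$. Indeed, if $\sum_iw_i\in K$ with $w_i\in E_i$, then $\chi_i(T)w_i=0$ for all $i$ and all $T\in\T'$, which forces $w_i=0$. Hence $\sum_i\dim E_i\leq\dim(N|K)$, and
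$$g(N)-g(K)\leq\E\dim(M|K)+\sum_ig(E_i)<\gamma\dim(N|K)+(s-\gamma)\dim(N|K).$$
This contradicts the first half of (\ref{eq:gap}), and the claim follows.

Since $f_a-1\geq f_a/2$ when $f_a\geq2$, the claim gives $\E(f_a-1)_+\geq\frac\gamma2(\dim\T_a-1-D/k)$. Lemma \ref{lem:lift} gives
$$(\dim(R\cap H)-k)_+\geq\dim(R\cap N)+\sum_a(f_a-1)_+,$$
whether or not $R\cap N$ is zero. Taking expectations,
$$\E(\dim(R\cap H)-k)_+\geq\gamma D+\frac\gamma2(\dim H-D-k-D)=\frac\gamma2(\dim H-k).$$
As $\dim H\geq D+k$, we conclude that $h\geq\gamma/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Theorem \ref{thm:threshold}(b) with $t=\epsilon\sqrt k$ forces $\lmax\geq k/\ell'$. Apply Theorem \ref{thm:fixed}, and note that the left side of (\ref{eq:fraction}) is at most $p/\dim H$ and vanishes unless $\dim H>k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:examples}(a)]
We build nested sets of coordinates, called blocks. A block of level $i$ has $k+\Delta_i$ coordinates and contains $n_i$ blocks of level $0$, where $\Delta_0=n_0=1$. For $i\geq1$, it is formed from $b_i=2\cdot3^{i-1}$ copies of the block of level $i-1$, its children. The copies are glued along a core of $k-2\Delta_{i-1}$ coordinates, chosen inside the previous core when $i\geq2$. Thus
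$$\Delta_i=(3b_i-2)\Delta_{i-1},\qquad n_i=b_in_{i-1},\qquad n_i\leq\Delta_i\leq3^in_i,\qquad\Delta_{i-1}\leq n_i/2.$$
Stop at the last level $L$ with $\Delta_L\leq k$. Since $\Delta_i\leq3^{2i^2}$, we have $L+1=\Omega(\sqrt{\log k})$. The total number $\beta$ of blocks is at most $2n_L\leq2k$.

To draw $R$, choose one of the $\beta$ blocks $v$ uniformly. If its level is $i$, take a uniformly random subspace of codimension $\Delta_{i-1}$ in the coordinate space $\R^v$, where $\Delta_{-1}=0$. We equalize the dimensions at the end.

For generic $U$, each block of level $0$ supports one line of $U^\perp$, and this line uses all of its coordinates. These lines are independent, since each such block has coordinates of its own. Let $N$ be their sum. At level $i$ we have $\dim(R\cap N)\geq n_i-\Delta_{i-1}\geq n_i/2$, and there are $n_L/n_i$ blocks of that level. Hence $\lmax\geq(L+1)/(2\beta)$.

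Now fix $H$ and let $e_v=(\dim(H\cap\R^v)-k)_+$. Given a block $v$ of level $i$, almost surely $(\dim(R\cap H)-k)_+=(e_v-\Delta_{i-1})_+$. Let $G_v$ be the sum of these numbers over $v$ and its descendants. We prove $G_v\leq2e_v$ by induction on the level. Let $\sigma$ be the sum of $e_u$ over the children $u$ of $v$, and suppose that $t$ of its terms are positive. By induction, $G_v\leq(e_v-\Delta_{i-1})_++2\sigma$, which settles $t=0$. The children meet only in the core, so for $t\geq1$,
$$e_v\geq\sigma+2(t-1)\Delta_{i-1},\qquad\sigma\leq t\Delta_{i-1}.$$
If $t=1$, then $(e_v-\Delta_{i-1})_+\leq e_v-\sigma$, so $G_v\leq e_v+\sigma\leq2e_v$. If $t\geq2$, then $e_v\geq2\sigma$, and again $G_v\leq2e_v$. The top block gives $h\leq2/\beta$, so $\lmax\geq(L+1)h/4$.

Finally, pad each sampling matrix to $2k$ rows with Gaussian rows supported on $4k^2$ new coordinates. The bound on $\lmax$ is unaffected. If $\dim H\leq4k^2-k$, the span of the new rows almost surely meets the projection of $H$ to the new coordinates only in zero, so $R\cap H$ is unchanged. For larger $H$, the ratio defining $h$ is at most $k/(4k^2-2k)\leq2/\beta$.
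\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:examples}(b)]
Let $r=\lceil2/\epsilon\rceil$, $L=\lceil8/\epsilon\rceil k$ and $s=rL$. For $\Xi=[\xi_1,\dots,\xi_L]\in\R^{r\times L}$, let $\nu(\Xi)$ list the $\binom{2s}{s}$ monomials of degree at most $s$ in its $s$ entries. Define
$$V=\R^{\binom{2s}{s}}\otimes\R^r,\qquad Q_j=\spn\{\nu(\Xi)\otimes\xi_j:\Xi\in\R^{r\times L}\}.$$
The $Q_j$ span $V$, because generic columns $\xi_j$ span $\R^r$. The entries of $\nu(\Xi)\otimes\xi_j$ are monomials of degree at most $s+1$, so
$$\dim Q_j\leq\binom{2s+1}{s}<2\binom{2s}{s}\leq\epsilon\dim V.$$
Let $K$ be the largest subspace maximizing $\frac1L\sum_j\dim(Q_j\cap K)-\epsilon\dim K$. It is unique by supermodularity, and $K\neq V$ because the value at $V$ is negative. Let $\bar Q_j$ be the image of $Q_j$ in $\bar V=V/K$. The choice of $K$ gives
\begin{equation}
\label{eq:spread}
\frac1L\sum_j\dim(\bar Q_j\cap H)\leq\epsilon\dim H\qquad(H\subseteq\bar V).
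\end{equation}
Permuting the columns of $\Xi$ induces automorphisms of $V$ that permute the $Q_j$ and therefore preserve $K$. So the $\bar Q_j$ have a common dimension, which is positive.

Let $J$ consist of $k+r$ distinct indices. For $\Xi$ in a nonempty open set, $\Xi_J$ has rank $r$ and the classes $w_j\in\bar Q_j$ of $\nu(\Xi)\otimes\xi_j$ are nonzero. If $X\in\R^{k\times(k+r)}$ has the row space of $\Xi_J$ as its kernel, then $\sum_{j\in J}w_j\otimes x_j=0$. Such matrices $X$ fill a nonempty open set. Hence $\dim\sum_{j\in J}\bar Q_j\otimes x_j<\sum_{j\in J}\dim\bar Q_j$ for every $X$.

Let $P=k\dim\bar V+1$ and $\R^d=\bar V\otimes\R^P$, so that $d\leq e^{Ck}$. Let $R$ be $\bar Q_j\otimes\R^P$ for a uniformly random $j\in[L]$. Given $H\subseteq\R^d$, let $H_a\subseteq\bar V$ consist of the $a$th components of those vectors of $H$ whose later components vanish. Then $\dim H=\sum_a\dim H_a$ and $\dim(R\cap H)\leq\sum_a\dim(\bar Q_j\cap H_a)$. So (\ref{eq:spread}) gives $\E\dim(R\cap H)\leq\epsilon\dim H$.

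For every $U$, some nonzero $z\in\R^P$ satisfies the $k\dim\bar V$ linear conditions $\bar V\otimes z\subseteq U^\perp$. Then $R\cap U^\perp\supseteq\bar Q_j\otimes z$. By Lemma \ref{lem:jacobian}, rank $k$ is testable once $k+r$ distinct indices have been drawn. Each of the $\lceil(1+\epsilon)k\rceil\leq2k$ draws repeats an earlier one with conditional probability at most $\epsilon/4$. With probability $1-o(1)$ there are at most $3\epsilon k/4$ repeats, which leaves enough distinct indices.
\end{proof}

\section{Performance of BCS under Arbitrary Measurements}
\label{sec:bcs}

The spectrum has sum $p-k$, so a scheme can raise $\lmax$ above the average only by lowering $\lmin$ below it. We now show that a bound on the bottom of the spectrum suffices for BCS, with no rank test at all.

Let $Y=AX$ with $A\in\R^{d\times m}$ and $m\geq d$. The supports $S_j$ of the columns of $X$ are independent uniform $k$-subsets of $[m]$. The entries of $A$ and the nonzero entries of $X$ have a joint density. These entries, the supports and the sampling matrices are mutually independent. Note that \cite{AR} instead treats a fixed dictionary satisfying the spark condition. Let $q_k=(d-k)\lmin$, and let $q_{k+1}$ be the same quantity computed for rank $k+1$.

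\begin{theorem}
\label{thm:bcs}
Fix $\epsilon>0$, and let $m\to\infty$ with $k\geq48\log m$, $d/\log^2m\to\infty$ and $p\geq k+2$. Consider any scheme with $q_k,q_{k+1}>0$, and assume
$$n\geq(1+\epsilon)\frac{md}{q_k}+\frac{4md\log m}{k\,q_{k+1}}.$$
Then the following holds with probability $1-O(1/m)$. If $A'\in\R^{d\times m}$, the columns of $X'$ are $k$-sparse and $\M(A'X')=\M(Y)$, then $A'X'=Y$, and $A'$ equals $A$ up to permutation and scaling of columns.
\end{theorem}

\begin{remark}
For missing entries and all other row-sampling schemes, $q_k=p-k$ and $q_{k+1}=p-k-1$. If also $k/\log m\to\infty$, then $(1+o(1))md/(p-k)$ samples suffice. No scheme identifies the dictionary from fewer than $m(d-1)/(p-k)$ samples, since the $m(d-1)+nk$ unknowns then outnumber the $np$ measurements and the generic fiber has positive dimension. For the hybrid scheme with $p_f=k+1$, the theorem gives $(1+o(1))md/p_v$ samples in the same range, for every $p_v\geq1$. The bound in \cite{AR} requires $p_v>2k$ and at least $\binom mk$ samples.
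\end{remark}

In this section, $W_j=R_j\cap A_{S_j}^\perp$. Let $J_1$ index the first $\lceil(1+\epsilon)md/q_k\rceil$ columns, and let $J_2$ index the rest. We use $J_1$ for local uniqueness and $J_2$ to exclude all other solutions.

\subsection{Local uniqueness for BCS}

The following two lemmas are proved in the Appendix.

\begin{lemma}
\label{lem:forms}
On a space $V$ of dimension $D$, take a finite family of at least $D$ linear forms, any $D$ of which are independent. Let $W$ be the common kernel of $s\leq D$ distinct forms chosen uniformly at random. Then $\E\dim(W|N)\geq(1-s/D)\dim(V|N)$ for every subspace $N$.
\end{lemma}

\begin{lemma}
\label{lem:base}
Let $\tau=\lceil48\log m\rceil$ and assume $\tau^2/d\to0$. Draw a binomial number, with mean at least $(1+\epsilon)m$, of independent uniform $\tau$-subsets $T_j$ of $[m]$. Let $\tilde x_j$ be independent Gaussian vectors supported on them. Then $\dim\sum_jA_{T_j}^\perp\otimes\tilde x_j=m(d-1)$ with probability $1-O(m^{-3})$.
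\end{lemma}

Fix $A$, and condition on $S_j$ containing a given set $T$. Apply the last claim of Lemma \ref{lem:rho}, and then Lemma \ref{lem:forms} to the forms $a_i^T$, $i\notin T$, on $A_T^\perp$. This gives
\begin{equation}
\label{eq:erasure}
\E\dim(W_j|N)\geq\lmin\frac{d-k}{d-|T|}\dim(A_T^\perp|N)\geq\frac{q_k}{d}\dim(A_T^\perp|N).
\end{equation}
Thus $W_j$ dominates the subspace that is $A_T^\perp$ with probability $q_k/d$ and zero otherwise.

The space $\sum_{j\in J_1}W_j\otimes x_j$ lies in $\bigoplus_ia_i^\perp\otimes e_i$, which has dimension $m(d-1)$. Replace each $x_j$ by a fresh Gaussian vector $\tilde x_j$ supported on a uniform $\tau$-subset $T_j$ of $S_j$. This cannot increase the dimension, because the $x_j$ are generic. Condition on $A$ and the $\tilde x_j$, and apply Lemma \ref{lem:replace} with (\ref{eq:erasure}). The result is the model of Lemma \ref{lem:base}, so the expected codimension is at most $md\cdot O(m^{-3})$. Therefore, with probability $1-O(1/m)$,
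\begin{equation}
\label{eq:local}
\dim\sum_{j\in J_1}W_j\otimes x_j=m(d-1).
\end{equation}

\subsection{Global uniqueness for BCS}

Let $J(i)=\{j\in J_2:i\in S_j\}$.

\begin{lemma}
\label{lem:connected}
With probability at least $1-1/m$, the following holds for every $i$. The spaces $W_j$ with $j\in J(i)$ span $a_i^\perp$, and a linear map $a_i^\perp\to a_i^\perp$ that acts as a scalar on each of them is scalar.
\end{lemma}

\begin{proof}
Let $u$ be an independent Gaussian vector, regarded as an extra atom that belongs to every support. Apply (\ref{eq:erasure}) for rank $k+1$, with $a_i$ and $u$ as the given atoms. It shows that the subspace equal to $W_j\cap u^\perp$ if $i\in S_j$, and zero otherwise, dominates the subspace equal to $[a_i,u]^\perp$ with probability $kq_{k+1}/(md)$, and zero otherwise. Since $|J_2|\geq3md\log m/(kq_{k+1})$, Lemma \ref{lem:replace} with $x_j=1$ shows that $\sum_{j\in J(i)}(W_j\cap u^\perp)$ has dimension $d-2$, except with probability $dm^{-3}$. Take a union bound over $i$.

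Now partition the $W_j$, $j\in J(i)$, into classes whose spans $V_1,\dots,V_c$ are independent. Almost surely $u$ is orthogonal to no $W_j$, so
$$d-2\leq\sum_b(\dim V_b-1)\leq d-1-c.$$
Hence $c=1$ and $V_1=a_i^\perp$. Partitioning by eigenvalue gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bcs}]
Assume that the data are generic and that (\ref{eq:local}) and the conclusion of Lemma \ref{lem:connected} hold. Scale each nonzero column of $A'$ so that one entry equals $1$, and enlarge the supports of $X'$ to $k$-sets $S'_j$. This leaves at most $m(d-1)+k|J_1|$ free entries in $(A',X'_{J_1})$. By (\ref{eq:local}) and the Jacobian computation in the proof of Lemma \ref{lem:jacobian}, the measurements indexed by $J_1$ have exactly this transcendence degree. So $A'$ has no zero column, and its free entries are generic and algebraic over $\F(A,X_{J_1})$.

For $j\in J_2$, the nonzero entries of $x_j$ are therefore algebraically independent over $\F(A,A')$. The relation $\Phi_jAx_j\in\spn(\Phi_jA'_{S'_j})$ then forces $\spn(\Phi_jA_{S_j})=\spn(\Phi_jA'_{S'_j})$. In particular, $W_j$ is orthogonal to the columns of $A'_{S'_j}$.

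Fix $i$. For $j\in J(i)$, write $\Phi_ja_i=\Phi_jA'c_j$, where $c_j\neq0$ is supported in $S'_j$. Apply a derivation $\partial$ and pair with $w\in W_j$. The term containing $\partial c_j$ vanishes, and we obtain
$$w^T\partial a_i=w^T(\partial A')c_j.$$
Choose $i'$ such that $(c_j)_{i'}\neq0$ for at least one $j\in J(i)$. For each of the $d-1$ free coordinates $b$ of $a'_{i'}$, take a derivation with $\partial_bA'=e_be_{i'}^T$. Then
$$w^T\partial_ba_i=(c_j)_{i'}\,w_b\qquad(w\in W_j,\ j\in J(i)).$$
The $d-1$ numbers $w_b$ are coordinates on $a_i^\perp$, because $a_i$ has no zero entry. The left sides thus define a linear map on $a_i^\perp$ that acts on $W_j$ as the scalar $(c_j)_{i'}$. By Lemma \ref{lem:connected} these scalars are equal, so $i'\in S'_j$ for all $j\in J(i)$. Hence $a'_{i'}$ is orthogonal to $\sum_{j\in J(i)}W_j=a_i^\perp$, and it is parallel to $a_i$. As this holds for every $i$, the dictionaries agree up to permutation and scaling.

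Finally, for each $j\in[n]$, the column $A'x'_j$ lies in $\spn(A_S)$ for some $k$-set $S$. Genericity of $x_j$ gives $\spn(\Phi_jA_{S_j})\subseteq\spn(\Phi_jA_S)$. Any $k+1$ columns of $\Phi_jA$ are independent, so $S=S_j$ and $A'x'_j=y_j$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We determined how many compressed columns are needed to test a rank constraint under an arbitrary measurement scheme. When $k/\log d\to\infty$, this number is explained by a parameter count inside one fixed subspace, up to a factor whose worst case lies between orders $\sqrt{\log k}$ and $\log k$. We have not closed that gap. For $k=O(\log d)$ the inequalities remain valid, but they no longer give sharp thresholds. The BCS guarantee concerns uniqueness for generic noiseless data and supplies no efficient algorithm. It also leaves out the extreme case $p=k+1$.

\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:spectrum}}

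Lemma \ref{lem:rho} was proved for any admissible $U$ and any chain. In (\ref{eq:upper}), take the last $N_i$ with $\ell\theta_i\geq\kappa$, or $N_0$ if there is none. This gives $\E\rho_\kappa\leq\sum_i\min(\kappa,\ell\lambda_i)$. Together with (\ref{eq:lower}) and the law of large numbers, it shows that for $\ell=\lfloor t\kappa\rfloor$,
$$\lim_{\kappa\to\infty}\frac{\E\rho_\kappa}{\kappa}=\sum_i\min(1,t\lambda_i).$$
The right side, as a function of $t>0$, determines the spectrum. The left side does not involve the chain. For given sampling matrices, the projector onto $W_j$ is rational in $U$, so $\rho_\kappa$ takes one value for all generic $U$. By Fubini's theorem, the left side is the same for almost every $U$.

In a row-sampling scheme, $R$ is the common kernel of $d-p$ random members of the dual basis. For almost every $U$, any $d-k$ members are independent on $U^\perp$. Lemma \ref{lem:forms} then gives $g(N)\leq\frac{p-k}{d-k}\dim N$ for $N\subseteq U^\perp$. So $\lmax$ is at most the average of the spectrum, and the spectrum is constant. The Gaussian scheme is a mixture of row-sampling schemes and obeys the same bound.

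In the hybrid scheme, take for $N_1$ the intersection of $U^\perp$ with the row space of $F$, so that $\theta_1=1$. The quotient $U^\perp/N_1$ has dimension $d-p_f$, and $W_j/N_1$ is a subspace of dimension $p_v$ in general position in it. It almost surely meets a fixed subspace of dimension $s$ in dimension $(s+p-d)_+\leq sp_v/(d-p_f)$. Hence all remaining $\lambda_i$ equal $p_v/(d-p_f)$.

\subsection{Proof of Lemma \ref{lem:jacobian}}

The derivative of $(U,X)\mapsto\M(UX)$ sends $(\dot U,\dot X)$ to $(\Phi_j(\dot Ux_j+U\dot x_j))_j$. Its cokernel is identified with the tuples $w_j\in R_j$ such that $U^Tw_j=0$ and $\sum_jw_jx_j^T=0$. At a generic point the cokernel has dimension $\ell(p-k)-\rho_k$, so the maximal rank of the Jacobian is $k\ell+\rho_k$. If this is less than $p\ell$, the image is null by Sard's theorem. Otherwise $\M(Y)$ is an interior point of the image. This proves the first claim.

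If $\ell<k$, then $Y$ is not recoverable because $p<d$. Let $\ell\geq k$ and $\rho_k<k(d-k)$. By the constant rank theorem, the fiber through $(U,X)$ has dimension $dk-\rho_k>k^2$. The factorizations of $Y$ account for only $k^2$ dimensions, which proves the second claim.

Assume $\rho_{k+1}=(k+1)(d-k)$, and fix $j$. Take vectors in $\R^{k+1}$ that attain this value, and project them along the $j$th one. This shows that the columns other than $j$ already have $\rho_k=k(d-k)$. Their measurements thus have transcendence degree $k(d-k)+k(\ell-1)$.

Write any competitor as $U'X'$, where some $k$ rows of $U'$ form an identity matrix. Then $U'$ and the $x'_i$ with $i\neq j$ have exactly that many free entries. So $U'$ is algebraic over the measurements of the columns other than $j$, and the entries of $x_j$ are algebraically independent over $\F(U,U')$. Now $\Phi_jUx_j\in\spn(\Phi_jU')$ forces $\spn(\Phi_jU)=\spn(\Phi_jU')$, so $W_j$ is orthogonal to $U'$. This holds for every $j$, and the $W_j$ span $U^\perp$. Hence $U$ and $U'$ have the same column space. Each $\Phi_j$ is injective on it, so $U'X'=Y$.

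\subsection{Proof of Lemma \ref{lem:kernel}}

Let $\T'\subseteq\T$ be minimal among subspaces with $\E\dim\T'|_M<\gamma\dim\T'$. It is nonzero, and every proper subspace $\T''\subset\T'$ satisfies
\begin{equation}
\label{eq:minimal}
\E\big[\dim\T'|_M-\dim\T''|_M\big]<\gamma(\dim\T'-\dim\T'').
\end{equation}
Write the maps as $D\times D$ matrices, where $D=\dim N$. Let $G_b$ be the span of the first $b$ rows of all members of $\T'$, viewed as linear forms on $N$. Let $\T''_b$ consist of the members whose $b$th row lies in $G_{b-1}$. Taking the $b$th row gives an isomorphism $\T'/\T''_b\to G_b/G_{b-1}$. It also gives a surjection $(\T'|_M)/(\T''_b|_M)\to(G_b|_M)/(G_{b-1}|_M)$. Summing (\ref{eq:minimal}) over those $b$ with $G_b\neq G_{b-1}$ yields $\E\dim G_D|_M<\gamma\dim G_D$. This is the claim, because $G_D$ is the annihilator of $K$.

\subsection{Proof of Lemma \ref{lem:forms}}

We may assume $N\subseteq V$. Order the forms at random, and let $f(s)$ be the expected rank of the first $s$ of them on $N$. The increment $f(s+1)-f(s)$ is the probability that, on $N$, one form lies outside the span of $s$ others. By exchangeability it is nonincreasing in $s$. Since $f(0)=0$ and $f(D)=\dim N$, we get $f(s)\geq(s/D)\dim N$. Thus $\E\dim(W\cap N)\leq(1-s/D)\dim N$. Subtract this from $\dim W=D-s$.

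\subsection{Proof of Lemma \ref{lem:base}}

Color the atoms with $d$ colors, as evenly as possible. Call a $\tau$-set \textit{good} for color $c$ if its atoms have distinct colors, none equal to $c$. Discard the sets with a repeated color, and specialize each atom to the standard basis vector of its color. The projectors onto the remaining $A_{T_j}^\perp$ are rational in $A$ and defined at this point, so the dimension does not increase. The sum becomes
$$\bigoplus_{c=1}^de_c\otimes\spn\{\tilde x_j:T_j\text{ is good for }c\}.$$
Its dimension is almost surely $m(d-1)$ if, for every $c$, the atoms of the other colors can be matched to distinct good sets containing them. It suffices to show that this fails with probability $O(m^{-4})$ for each $c$.

A uniform $\tau$-set fails to be good with probability at most $\eta=O(\tau^2/d)=o(1)$. The same bound holds given that it contains a specified atom of another color. Except with probability $e^{-\Omega(m)}$ there are at least $m$ good sets, and we keep the first $m$.

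Let $I$ consist of $s$ atoms not of color $c$, and put $y=\tau s/m$. A uniform set misses $I$ with probability at most $e^{-y}$. We may assume $\eta\leq1/4$. If $y\leq1$, the set is good and meets $I$ with probability at least $1-e^{-y}-\eta y\geq y/4$. If $y\geq1$, then $e^{-y}/(1-\eta)\leq e^{-y/4}$. In both cases a good set misses $I$ with probability at most $e^{-y/4}$.

By Hall's theorem, the matching fails only if some such $I$ is missed by $m-s+1$ of the $m$ sets. Grouping terms by $u=\min(s,m-s+1)$, this has probability at most
$$\sum_{s=1}^m\binom ms\binom m{s-1}e^{-\tau s(m-s+1)/(4m)}\leq2\sum_{u\geq1}\big(m^2e^{-\tau/8}\big)^u=O(m^{-4}).$$

\end{document}
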